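\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp conditions on copulas and their mixtures for interlaced $\rho$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Longla proved that a copula whose density is bounded away from zero generates lower $\psi$-mixing, and hence interlaced $\rho$-mixing ($\rho^*$-mixing), stationary Markov chains. We show that $\rho^*$-mixing also holds for every absolutely continuous copula whose density satisfies $c\in L^p$ and $1/c\in L^q$ for some $p>2$ and $q>0$. It can fail if $p=2$, or if the negative moment is replaced by all moments of $\log c$. Among lower bounds whose marginal densities stay below a constant less than 1, we determine those that force every ergodic aperiodic chain to be $\rho^*$-mixing. It follows that all mixtures containing a given copula are $\rho^*$-mixing if and only if that copula or its transpose is $\phi$-mixing. This answers a question of Longla in the negative.
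\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and background}
Interlaced $\rho$-mixing, or $\rho^*$-mixing, gives central limit theorems under second moments with no assumption on the mixing rate. It is hard to verify, because it involves pairs of index sets that may alternate any number of times. For a Markov model, one would like to read it off the copula of two consecutive states.

The standard hypothesis is that the density of the absolutely continuous part of the copula is bounded away from zero. From it \citet{Beare2010} obtained $\rho$-mixing and \citet{LP2012} obtained $\phi$-mixing. The main theorem of \citet{Longla2015} gives lower $\psi$-mixing, which implies $\rho^*$-mixing by \citet{Bradley1997}. Further criteria for lower $\psi$-mixing appear in \citet{LMN2021}. This route cannot lead to a larger class of chains, since lower $\psi$-mixing is equivalent to a positive lower bound on the density at some lag. Outside that class, $\rho^*$-mixing is known for special models, such as Gaussian autoregressions and Poisson INAR(1) chains \citep{BradleyINAR}. It does not follow from $\rho$-mixing, even for reversible chains \citep{Bradley2001,Bradley2015}.

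We improve the $\rho^*$-mixing conclusion of Longla's theorem in two ways. First, we replace boundedness of $1/c$ by a moment of arbitrarily small order, provided that $c$ has a moment of order above 2. This covers chains that are not $\phi$-mixing in either direction of time, and both conditions are sharp. Second, we replace the constant lower bound by a general measure, and find a necessary and sufficient condition on that measure for the conclusion to persist.

\citet{Longla2015} also showed that a mixture of copulas inherits $\rho$-, $\beta$-, $\phi$- and lower $\psi$-mixing from any one component, and asked whether the same holds for $\rho^*$-mixing. We identify the components for which it does. No Gaussian copula other than the independence copula is among them.

\subsection{Definitions}
Let $\lambda$ be Lebesgue measure on $[0,1]$. Unless another measure is named, $L^p$ norms refer to Lebesgue measure on $[0,1]$ or $[0,1]^2$. A copula $C$ induces a probability measure $P_C$ on $[0,1]^2$ with uniform marginals. It generates the stationary Markov chain $(X_i, i\in\mathbb Z)$ in which $(X_0,X_1)$ has law $P_C$. We write $C^n$ for the copula of $(X_0,X_n)$ and $c_n$ for the density of its absolutely continuous part, with $c=c_1$. The transition operator is $Qf(x)=\E(f(X_1)\mid X_0=x)$. Its adjoint $Q^*$ is the transition operator of the reversed chain, whose copula is $C^\top(x,y)=C(y,x)$.

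\begin{definition}
For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$. Put $\rho_n=\rho(\sigma(X_0),\sigma(X_n))$ and
\begin{align*}
\beta_n&=\sup_{D}|P_{C^n}(D)-(\lambda\times\lambda)(D)|,\\
\phi_n&=\sup_{\lambda(A)>0,\,B}|P(X_n\in B\mid X_0\in A)-\lambda(B)|,\\
\psi_n'&=\inf_{\lambda(A)\lambda(B)>0}\frac{P_{C^n}(A\times B)}{\lambda(A)\lambda(B)},\\
\rho_n^*&=\sup_{S,T}\rho\big(\sigma(X_i,i\in S),\sigma(X_i,i\in T)\big).
\end{align*}
The last supremum is over nonempty $S,T\subset\mathbb Z$ at distance at least $n$; finite sets suffice. The chain is $\rho$-, $\beta$-, $\phi$- or $\rho^*$-mixing if the corresponding coefficient tends to 0. It is lower $\psi$-mixing if $\psi_n'\to1$.
\end{definition}

An inequality between measures that holds on all rectangles holds on all Borel sets. Hence $\psi_n'=\essinf c_n$, which explains the equivalence mentioned above.

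We say that a copula has a mixing property, or is ergodic and aperiodic, when its chain does. By the quantile transformation, our sufficient conditions give mixing for every marginal distribution, and our counterexamples work for every continuous one.

\subsection{Setup and Results}
There are three main results. They are proved in Section 2 and illustrated in Section 3.

\begin{theorem}[Densities that approach zero]\label{moments}
\leavevmode
\begin{enumerate}
\item Suppose that, for some positive integer $m$, the copula $C^m$ is absolutely continuous and
\[
c_m\in L^p,\qquad 1/c_m\in L^q\qquad\text{for some }p>2\text{ and }q>0 .
\]
Then $C$ is $\rho^*$-mixing and $\beta$-mixing, at least exponentially fast. Moreover, for all large $n$ there are functions $u_n,v_n\ge1$ on $[0,1]$ such that
\begin{equation}\label{weighted}
\frac1{u_n(x)v_n(y)}\le c_n(x,y)\le u_n(x)v_n(y)\quad\text{a.e.},
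\end{equation}
and $\|u_n\|_s\to1$, $\|v_n\|_s\to1$ for every $1\le s<\infty$.
\item In each of the following classes there is a symmetric absolutely continuous copula with $\rho_n^*=1$ for all $n$:
\begin{enumerate}
\item[(a)] $c\in L^2$, and $1/c\in L^q$ for every finite $q$;
\item[(b)] $c\in L^p$ and $\log c\in L^p$ for every finite $p$.
\end{enumerate}
\end{enumerate}
\end{theorem}

So, for $1\le p\le\infty$ and $0<q\le\infty$, the conditions $c\in L^p$ and $1/c\in L^q$ guarantee $\rho^*$-mixing of an absolutely continuous copula exactly when $p>2$ or $q=\infty$. The case $q=\infty$ is Longla's. Inequality (\ref{weighted}) is a weighted substitute for lower $\psi$-mixing.

We now impose only a lower bound, and allow singular parts.

\begin{definition}
A \emph{minorant} is a Borel measure $H$ on $[0,1]^2$ whose two marginals are at most $(1-\delta)\lambda$ for some $\delta\in(0,1)$. Write $H(dx,dy)=dx\,H(x,dy)$ and $Hf(x)=\int f(y)H(x,dy)$. Let $H^\top$ be the transposed measure. We call $H$ a \emph{Doeblin minorant} if there are $N\ge1$ and $\eps>0$ such that
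\begin{equation}\label{doeblin}
\sum_{j=1}^N H^j1_B\ge\eps\quad\text{a.e., for every Borel set $B$ with }\lambda(B^c)\le\eps .
\end{equation}
\end{definition}

Let $\mathcal K(H)$ be the set of copulas with $P_C=H+r(x,y)\,dx\,dy$ for some $r\ge0$. With the distance $\|r-r'\|_1$, it is a nonempty complete metric space.

\begin{theorem}[General lower bounds]\label{lower}
Let $H$ be a minorant.
\begin{enumerate}
\item Suppose that $H$ (respectively $H^\top$) is a Doeblin minorant. Let $C$ be ergodic and aperiodic, with $P_{C^m}\ge H$ for some $m$. Then $C$ (respectively $C^\top$) is $\phi$-mixing, and $C$ is $\rho^*$-mixing at least exponentially fast.
\item Suppose that neither $H$ nor $H^\top$ is a Doeblin minorant. Then $\mathcal K(H)$ has a dense $G_\delta$ subset whose members are $\beta$-mixing, hence ergodic and aperiodic, and satisfy $\rho_n^*=1$ for all $n$.
\end{enumerate}
\end{theorem}

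Longla's hypothesis is the case where $H$ is a small multiple of Lebesgue measure; ergodicity and aperiodicity are then automatic. The substance of Theorem \ref{lower} is Statement 2, which shows that no minorant outside the Doeblin classes can serve.

\begin{theorem}[Mixtures]\label{mixtures}
Let $0<a<1$.
\begin{enumerate}
\item Let $G$ be a copula. Then $aG+(1-a)D$ is $\rho^*$-mixing for every copula $D$ if and only if $G$ or $G^\top$ is $\phi$-mixing. If $G$ is ergodic and aperiodic and neither $G$ nor $G^\top$ is $\phi$-mixing, then some absolutely continuous $D$ gives $\rho_n^*=1$ for all $n$.
\item There are symmetric copulas $G$ and $D$, not depending on $a$, that are both $\rho^*$-mixing while $aG+(1-a)D$ has $\rho_n^*=1$ for all $n$.
\item Consider finitely many absolutely continuous copulas with densities in $L^p$ for some $p>2$. If the reciprocal of one density is in $L^q$ for some $q>0$, then every convex combination with positive weights is $\rho^*$-mixing.
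\end{enumerate}
\end{theorem}

\section{Proofs of the Theorems}

We use the following known facts about stationary Markov chains.

\begin{remark}\label{facts}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho_n^*<1$ for some $n$, then $\rho_n^*\to0$ at least exponentially fast \citep[Theorem 3.3(6)]{Bradley2005}. So a chain that is not $\rho^*$-mixing has $\rho_n^*=1$ for all $n$.
\item[(ii)] An ergodic aperiodic chain with $\phi_n<1$ for some $n$ is $\phi$-mixing \citep[Theorem 3.4(2)]{Bradley2005}.
\item[(iii)] A copula with $c>0$ a.e.\ is $\beta$-mixing, and so is a convex combination that gives positive weight to a $\beta$-mixing copula \citep[Proposition 2 and Lemma 3]{LP2012}.
\end{enumerate}
Also, $\phi$-mixing implies $\beta$-mixing, and each of our mixing conditions implies ergodicity and aperiodicity.
\end{remark}

\subsection{Theorem \ref{moments}}
We first prove (\ref{weighted}). It shows that well separated blocks of the chain interact weakly, and a coupling argument then bounds the correlation between alternate blocks. We may assume that $p$ and $q$ are finite.

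\medskip\noindent\emph{Convergence of the densities.}
Since $c_m\in L^2$, the operator $Q^m$ is compact on $L^2$. Its norm $\rho_m$ on centered functions is therefore attained at some $f$ with $\|f\|_2=1$. If $\rho_m=1$, then $f(X_m)=Q^mf(X_0)$ a.s. As $c_m>0$ a.e., this makes $f$ constant, which is impossible. So $\rho_m<1$. For $n>m$ we have $c_n(\cdot,y)-1=Q^{n-m}(c_m(\cdot,y)-1)$, and hence
\begin{equation}\label{L2}
2\beta_n\le\|c_n-1\|_2\le\rho_m^{\lfloor n/m\rfloor-1}\|c_m-1\|_2 .
\end{equation}
This proves exponential $\beta$-mixing.

By H\"older's inequality, $Q^m$ is bounded from $L^2$ to $L^p$. Since $|Q^mf|^t\le Q^m|f|^t$ for $t\ge1$, it is also bounded from $L^{2t}$ to $L^{pt}$. The same holds for $Q^{*m}$. Fix $2\le s<\infty$. Because $p>2$, iteration gives $n_0$ and $b<\infty$ such that $Q^j$ and $Q^{*j}$ have norm at most $b$ from $L^2$ to $L^s$ for all $j\ge n_0$.

For $n\ge2n_0+m$, let $\Lambda_n$ act on functions of $(x,y)$ by $Q^{n_0}$ in $x$ and by $Q^{*(n-n_0-m)}$ in $y$. This is a Markov operator, and $c_n=\Lambda_nc_m$. Apply the one-variable bound in $x$, exchange the $L^2(dx)$ and $L^s(dy)$ norms by Minkowski's integral inequality, and apply the bound in $y$. This gives $\|\Lambda_nF\|_s\le b^2\|F\|_2$. By Jensen's inequality, $c_n^{-q/2}\le\Lambda_n(c_m^{-q/2})$. Thus
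\[
\|c_n\|_s\le b^2\|c_m\|_2,\qquad \|c_n^{-q/2}\|_s\le b^2\|c_m^{-q/2}\|_2<\infty .
\]
Put $h_n=\max(c_n,1/c_n)$. As $s$ was arbitrary, $\limsup_n\|h_n\|_s<\infty$ for every finite $s$. By (\ref{L2}), $h_n\to1$ in measure. Uniform integrability now gives $\|h_n\|_s\to1$ for every finite $s$.

Write $n=j+l$ with $j=\lfloor n/2\rfloor$, and define
\[
u_n(x)=\|h_j(x,\cdot)\|_2,\qquad v_n(y)=\|h_l(\cdot,y)\|_2 .
\]
For $s\ge2$ we have $1\le\|u_n\|_s\le\|h_j\|_s$, and similarly for $v_n$. By the Chapman--Kolmogorov equation and Jensen's inequality,
\[
c_n(x,y)=\int_0^1c_j(x,z)c_l(z,y)\,dz,\qquad
\frac1{c_n(x,y)}\le\int_0^1\frac{dz}{c_j(x,z)c_l(z,y)} .
\]
The Cauchy--Schwarz inequality yields (\ref{weighted}).

\medskip\noindent\emph{Weakly interacting blocks.}
The next proof tracks the probability of a disagreement together with a weighted version of it. This device comes from the uniqueness theorem of \citet{DP1983} for Gibbs fields with unbounded spins; see also \citet{CKKP2015}. For the passage from a coupling bound to a spectral gap, compare \citet{Wu2006}. The link between Gibbs samplers and maximal correlation is in \citet{LWK1994}.

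\begin{lemma}\label{gibbs}
Let $J\ge2$, and let $Z_1,\dots,Z_J$ take values in standard Borel spaces and have laws $\nu_1,\dots,\nu_J$. Suppose that $Z=(Z_1,\dots,Z_J)$ has density $\prod_{j<J}w_j(z_j,z_{j+1})$ with respect to $\nu_1\times\dots\times\nu_J$. Suppose that finite measurable functions $V_j\ge0$ satisfy
\[
|\log w_j(z,z')|\le V_j(z)+V_{j+1}(z'),\qquad \log\int e^{34V_j}d\nu_j\le\eta:=\frac1{32}.
\]
Then $\rho\big(\sigma(Z_j,j\text{ odd}),\sigma(Z_j,j\text{ even})\big)\le1/2$.
\end{lemma}

\begin{proof}
Terms with an index outside $\{1,\dots,J\}$ are omitted throughout. Given the other coordinates, the density $\pi$ of $Z_j$ with respect to $\nu_j$ is proportional to $w_{j-1}(z_{j-1},\cdot)w_j(\cdot,z_{j+1})$. Put $y=V_{j-1}(z_{j-1})+V_{j+1}(z_{j+1})$. The product lies between $e^{-y-2V_j}$ and $e^{y+2V_j}$, so its integral lies between $e^{-y-\eta}$ and $e^{y+\eta}$. Therefore $|\log\pi|\le2y+\eta+2V_j$. With Jensen's inequality, this gives
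\begin{gather}
\int(1-\pi)^+d\nu_j\le\int|\log\pi|\,d\nu_j\le2y+2\eta,\label{tv}\\
\int V_j\pi\,d\nu_j\le\frac1{32}\log\int e^{32V_j}\pi\,d\nu_j\le\frac{y+\eta}{16}.\label{drift}
\end{gather}
The left side of (\ref{tv}) is the total variation distance from $\pi\,d\nu_j$ to $\nu_j$.

Start from two independent copies $Z^0$ and $\tilde Z^0$ of $Z$. At step $t\ge1$, resample in both copies all coordinates $j\equiv t\pmod2$ from their conditional laws. Do this independently for different $j$, with a maximal coupling of the two copies at each $j$. Each copy is then a stationary Gibbs sampler. Define
\[
I_j^t=1_{\{Z_j^t\ne\tilde Z_j^t\}},\qquad Y_j^t=V_j(Z_j^t)+V_j(\tilde Z_j^t),
\]
and let $\gamma_t=\max_j\E I_j^t$ and $\kappa_t=\max_{j,l}\E(I_j^tY_l^t)$, where $j,l\equiv t\pmod2$. Note that $\kappa_0<\infty$.

Let $j,l\equiv t+1\pmod2$. If the neighbors of $j$ agree in the two copies, so do the resampled values. Hence $I_j^{t+1}\le I_{j-1}^t+I_{j+1}^t$. Conditioning on both configurations at step $t$, we obtain from (\ref{tv}) and (\ref{drift})
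\begin{align*}
\E I_j^{t+1}&\le2\,\E\big[(I_{j-1}^t+I_{j+1}^t)(Y_{j-1}^t+Y_{j+1}^t+2\eta)\big],\\
\E(I_j^{t+1}Y_l^{t+1})&\le\tfrac1{16}\,\E\big[(I_{j-1}^t+I_{j+1}^t)(Y_{l-1}^t+Y_{l+1}^t+2\eta)\big].
\end{align*}
Thus $\gamma_{t+1}\le8(\kappa_t+\eta\gamma_t)$ and $\kappa_{t+1}\le\frac14(\kappa_t+\eta\gamma_t)$. Since $\frac14+8\eta=\frac12$, the quantity $\kappa_t+\eta\gamma_t$ is at least halved at each step. So $\gamma_t=O(2^{-t})$.

On square integrable functions of the even coordinates, let $\Lambda$ be conditional expectation given the odd coordinates, followed by conditional expectation given the even ones. It is self-adjoint and positive semidefinite, and it describes two steps of the sampler. Let $f$ be a bounded centered function of the even coordinates with $\E f^2=1$. Since $\tilde Z^{2t}$ is independent of $Z^0$,
\[
\langle\Lambda^tf,f\rangle=\E\big[f(Z^0)\big(f(Z^{2t})-f(\tilde Z^{2t})\big)\big]\le2J\|f\|_\infty^2\gamma_{2t}=O(4^{-t}).
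\]
Jensen's inequality for the spectral measure gives $\langle\Lambda f,f\rangle^t\le\langle\Lambda^tf,f\rangle$. Letting $t\to\infty$, we find $\langle\Lambda f,f\rangle\le1/4$. The left side is the variance of $\E(f\mid Z_j,j\text{ odd})$. Bounded functions are dense, so the lemma follows.
\end{proof}

\noindent\emph{End of the proof of Statement 1.}
Choose $N$ so that $\log\int u_N^{68}\,d\lambda$ and $\log\int v_N^{68}\,d\lambda$ are at most $1/32$. After changes on null sets, $u_N$ and $v_N$ are finite and (\ref{weighted}) holds everywhere for $n=N$.

Let $S$ and $T$ be finite nonempty sets at distance at least $N$. List $S\cup T$ in increasing order and split it into maximal runs from the same set. Let $s_1<\dots<s_J$ be the first elements of the runs. For $j<J$, let $Z_j=(X_i,\ s_j\le i\le s_{j+1}-N)$. Let $Z_J=(X_i,\ s_J\le i\le\max(S\cup T))$. The block $Z_j$ covers the $j$th run.

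Write $z^-$ and $z^+$ for the first and last entries of a block $z$. By the Markov property, $Z$ has density $\prod_{j<J}c_N(z_j^+,z_{j+1}^-)$ with respect to the product of the laws of the blocks. Put $V_j(z)=\log v_N(z^-)+\log u_N(z^+)$. The hypotheses of Lemma \ref{gibbs} hold by (\ref{weighted}) and the Cauchy--Schwarz inequality. Hence $\rho_N^*\le1/2$, and Remark \ref{facts}(i) completes the proof.

\medskip\noindent\emph{Proof of Statement 2.}
As in \citet{Bradley2001,Bradley2015}, a visit to a rare state will be detectable from two distant observations, one on each side. We tune the weights to meet the moment conditions.

For each $n\ge3$, put $t=e^{-n^2}$ and $w_{3n+1}=t$. Define $w_{3n},\dots,w_1$ and $\eta$ by
\[
\text{(a)}\quad w_i=n^{-3}w_{i+1},\ \ \eta=n^{-2};\qquad\qquad
\text{(b)}\quad w_i=w_{i+1}^{\,n},\ \ \eta=w_1 .
\]
We suppress the dependence on $n$. In both cases $w_i/w_{i+1}\le n^{-3}$ and $\eta\le n^{-2}$. Take intervals $A_i$, $|i|\le3n$, with
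\[
\lambda(A_0)=\frac{2w_1}{1-\eta},\qquad\lambda(A_{\pm i})=\frac{w_i+w_{i+1}}{1-\eta}\quad(1\le i\le3n).
\]
Each has length at most $3t$, and $\sum_{n\ge3}21ne^{-n^2}<1/2$. So the intervals for all $n$ and $i$ can be chosen disjoint in $[0,1]$.

For every $n$ and $1\le i\le3n$, spread mass $w_i$ uniformly on each of $A_{i-1}\times A_i$, $A_{1-i}\times A_{-i}$ and their transposes. Let $k(x,y)$ be the resulting density, and let $\sigma(x)=1-\int k(x,y)\,dy$. Then $\sigma=\eta$ on the intervals $A_i$ with $|i|<3n$, and $\sigma\ge1/2$ elsewhere. Also $\sigma=1$ off all the intervals, so $\int\sigma\,d\lambda\ge1/2$. Hence
\[
c(x,y)=k(x,y)+\frac{\sigma(x)\sigma(y)}{\int\sigma\,d\lambda}
\]
is a symmetric copula density, with $\sigma(x)\sigma(y)\le c(x,y)\le k(x,y)+2$.

Since $\lambda(A_{i-1})\ge w_i$ and $\lambda(A_i)\ge w_{i+1}$, the $n$th family contributes at most $4\sum_{i=1}^{3n}w_iw_{i+1}^{1-p}$ to $\iint k^p$ for $p\ge1$. In case (a) with $p=2$, this is $12n^{-2}$. In case (b), it is at most $12ne^{-n^2}$ once $n\ge p$. So $c$ has the stated positive moments. In case (a), $\sum_nne^{-n^2}n^{2q}<\infty$ gives $1/\sigma\in L^q$, and hence $1/c\in L^q$. In case (b), $\log(1/\eta)=n^{3n+2}$ and $\sum_nne^{-n^2}n^{(3n+2)p}<\infty$. This gives $\log\sigma\in L^p$, and hence $\log c\in L^p$.

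Regard each transition as made by one of the two summands of $c$, and call the second kind a jump. For the $n$th family, consider
\[
U=\{X_0\in A_0\},\qquad U'=\{X_{-n}\in A_{-n},\ X_n\in A_n\}.
\]
Let $\Gamma$ be the part of $U'$ with no jump between times $-n$ and $n$. On $\Gamma$ we must have $X_i\in A_i$ for $|i|\le n$. So $\Gamma\subset U$, and as $n\to\infty$,
\[
P(U)\sim2w_1,\qquad P(\Gamma)=\lambda(A_0)\prod_{i=1}^n\Big(\frac{w_i}{\lambda(A_{i-1})}\Big)^2\sim\frac{w_1}2 .
\]
In case (a), the jump density is at most 2. Summing over the time of a jump gives
\[
P(U'\setminus\Gamma)\le4n\lambda(A_n)^2\le36nt^2=o(w_1),
\]
because $w_1=tn^{-9n}$. In case (b), the first jump starts from some $A_i$ with $|i|<3n$, where a jump has probability $\eta=w_1$. So $P(U'\setminus\Gamma)\le2nw_1\lambda(A_{-n})=o(w_1)$.

In both cases $\mathrm{Corr}(1_U,1_{U'})\to1/2$. The chain is not $\rho^*$-mixing, and Remark \ref{facts}(i) gives $\rho_n^*=1$ for all $n$. \qed

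\subsection{Theorem \ref{lower}}
Statement 1 needs the implication from $\phi$-mixing to $\rho^*$-mixing for stationary Markov chains; see Question 5 of \citet{Bradley2005}. We know of no published proof, so we include one. Martingale increments are used for related bounds by \citet{Peyre2010}.

\begin{lemma}\label{phi}
For every copula, $\rho_n^*\le4\sqrt{\phi_n}$.
\end{lemma}

\begin{proof}
Let $S$ and $T$ be finite sets at distance at least $n$, with $S\cup T=\{t_1<\dots<t_J\}$. Let $f$ and $g$ be centered functions of variance 1 of $(X_i,i\in S)$ and $(X_i,i\in T)$. Put $\mathcal G_j=\sigma(X_{t_1},\dots,X_{t_j})$, $f_j=\E(f\mid\mathcal G_j)$ and $g_j=\E(g\mid\mathcal G_j)$, with $\mathcal G_0$ trivial.

Consider a maximal run $t_{a+1},\dots,t_b$ in $T$. If $b=J$, then $f_b=f_a$. Otherwise $d=t_{b+1}-t_b\ge n$. By the Markov property, $f_{b+1}-f_a=h(X_{t_{b+1}})$ for a function $h$ determined by $\mathcal G_a$, and $f_b-f_a=Q^dh(X_{t_b})$. For $x,x'$ outside a fixed null set, the measure $|Q^d(x,\cdot)-Q^d(x',\cdot)|$ has mass at most $4\phi_n$. So
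\[
\big(Q^dh(x)-Q^dh(x')\big)^2\le4\phi_n\big(Q^d(h^2)(x)+Q^d(h^2)(x')\big).
\]
Integrate $x$ and $x'$ independently against the law of $X_{t_b}$ given $\mathcal G_a$, and take expectations. This gives $\E(f_b-f_a)^2\le4\phi_n\E(f_{b+1}-f_a)^2$.

The intervals $(a,b+1]$ of different runs are disjoint. By orthogonality of increments, $\sum_{t_j\in T}\E(f_j-f_{j-1})^2\le4\phi_n$. The same bound holds for $g$ on $S$. Now split
\[
\E(fg)=\sum_j\E\big[(f_j-f_{j-1})(g_j-g_{j-1})\big]
\]
into the sums over $t_j\in S$ and $t_j\in T$. By the Cauchy--Schwarz inequality, each is at most $2\sqrt{\phi_n}$ in absolute value.
\end{proof}

\noindent\emph{Proof of Statement 1.}
Time reversal does not change $\rho_n^*$, so assume that $H$ satisfies (\ref{doeblin}). Put $\eps'=\eps/(2N)$ and let $\lambda(B^c)\le\eps'$. Let $B'$ be the set where $Q^{mi}1_B\ge1/2$ for all $0\le i<N$. By Markov's inequality, its complement has measure at most $\eps$. For $1\le j\le N$,
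\[
Q^{mN}1_B\ge\tfrac12Q^{mj}1_{B'}\ge\tfrac12H^j1_{B'} .
\]
Averaging over $j$ gives $Q^{mN}1_B\ge\eps'$. It follows that $\lambda(B)-Q^{mN}1_B\le1-\eps'$ for every Borel set $B$, since this is trivial when $\lambda(B^c)>\eps'$. Taking complements, $\phi_{mN}\le1-\eps'$. Now apply Remark \ref{facts}(ii), Lemma \ref{phi} and Remark \ref{facts}(i).

\medskip\noindent\emph{Proof of Statement 2.}
We make three small changes to a given member of $\mathcal K(H)$. The first creates a small set that holds the chain for a long time. The second does the same for the reversed chain. The third joins the two sets by a narrow passage, whose use can be recognized from either of two interlaced sets of times.

Put $\alpha_1=1-H1$ and $\alpha_2=1-H^\top1$. These functions take values in $[\delta,1]$. We identify $\mathcal K(H)$ with the set of densities $r\ge0$ whose marginals are $\alpha_1$ and $\alpha_2$. Write $(f\otimes g)(x,y)=f(x)g(y)$ and $\chi_A=1_A/\lambda(A)$.

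\smallskip\noindent\emph{Step 1: perturbations.}
Replacing one transition at a time shows that the laws of $(X_0,\dots,X_N)$ under $r$ and $r'$ differ in total variation by at most $N\|r-r'\|_1$. So the correlation of two fixed bounded nondegenerate functions of finitely many states is continuous in $r$. Consequently
\[
\mathcal O_n=\{r\in\mathcal K(H):\rho_n^*>1/40\}
\]
is open. Bounded densities are dense in $\mathcal K(H)$: truncate $r$, and add the product of the two marginal deficits divided by the missing mass.

Let $r_0\in\mathcal K(H)$, and let $g\ge0$ have marginals $g_1\le\alpha_1$ and $g_2\le\alpha_2$. Put
\[
\tilde r=r_0\cdot\big[(1-g_1/\alpha_1)\otimes(1-g_2/\alpha_2)\big].
\]
The marginals of $\tilde r+g$ are $\alpha_1-d_1$ and $\alpha_2-d_2$, where
\[
d_1(x)=\Big(1-\frac{g_1(x)}{\alpha_1(x)}\Big)\int_0^1r_0(x,y)\frac{g_2(y)}{\alpha_2(y)}\,dy\ge0,
\]
and $d_2$ is given by the symmetric formula. Hence
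\begin{equation}\label{insert}
r=\tilde r+g+\frac{d_1\otimes d_2}{\int d_1\,d\lambda}
\end{equation}
belongs to $\mathcal K(H)$, with $0/0=0$. Since $\|r_0-\tilde r\|_1\le2\|g\|_1$, we have
\begin{equation}\label{cost}
\|r-r_0\|_1\le4\|g\|_1,\qquad\|d_i\|_\infty\le\|r_0\|_\infty\|g\|_1/\delta\quad(i=1,2).
\end{equation}

\smallskip\noindent\emph{Step 2: traps.}
Call a pair of sets $A\subset F$ an \emph{$(N,\eps)$-trap} for a copula if
\[
\lambda(A)>0,\qquad\lambda(F)<\eps,\qquad P(X_1,\dots,X_N\in F\mid X_0\in A)>1-\eps .
\]
By Step 1, a trap remains a trap under small perturbations. We claim that, for all $N\ge1$ and $0<\eps<1$, the copulas that have an $(N,\eps)$-trap are dense in $\mathcal K(H)$.

Since (\ref{doeblin}) fails, for each $l\ge1$ there are sets $A_l$ and $B_l$ with
\[
0<\lambda(A_l)\le2^{-l},\qquad\lambda(B_l^c)\le2^{-l},\qquad\sum_{j=1}^lH^j1_{B_l}<2^{-l}\ \text{ on }A_l .
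\]
Let $w=\inf_l\max(1_{B_l\setminus A_l},2^{-l})$. By the Borel--Cantelli lemma, $w>0$ a.e. The function $v=\sum_{j\ge0}H^jw$ is bounded, positive a.e., and satisfies $Hv\le v$. On $A_l$,
\[
v\le2^{-l}+2^{-l}/\delta+(1-\delta)^{l+1}/\delta .
\]
So $\lambda(v<t)$ is positive for every $t>0$, and it tends to 0 as $t\to0$.

Choose successively $t_N>t_{N-1}>\dots>t_0>0$ so that the sets $F_i=\{v<t_i\}$ satisfy
\[
\lambda(F_N)<\eps,\qquad t_i/t_{i+1}<\eps/N,\qquad\lambda(F_i)\le(\delta/N)\lambda(F_{i+1}).
\]
With $F_{-1}=\emptyset$, define
\[
g=\sum_{i=0}^{N-1}(\alpha_11_{F_i\setminus F_{i-1}})\otimes\chi_{F_{i+1}} .
\]
Then $g_1=\alpha_11_{F_{N-1}}$ and $g_2\le\delta$. Form $r$ from $r_0$ and $g$ by (\ref{insert}). Comparing first marginals shows that $r=g$ a.e.\ on $F_{N-1}\times[0,1]$. So from a.e.\ $x\in F_i$, $i<N$, the probability of moving outside $F_{i+1}$ is
\[
H(x,F_{i+1}^c)\le Hv(x)/t_{i+1}<\eps/N .
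\]
Thus $(F_0,F_N)$ is an $(N,\eps)$-trap. We can make $\|g\|_1\le\lambda(F_N)$ as small as we wish, so (\ref{cost}) proves the claim. The same argument for $H^\top$ gives traps for the transposed copulas.

\smallskip\noindent\emph{Step 3: the passage.}
Fix $n$. Steps 3 and 4 show that $\mathcal O_n$ is dense. Put
\[
\theta=\delta/2,\qquad K=2n+1,\qquad M_i=K+1+4ni .
\]
Choose $i_0$ with $2^{i_0}\theta^{K+1}>M_{i_0}$, and let $N=M_{i_0}$. Let $\eps>0$ be small; it will be chosen in terms of $n$ and $\delta$ only.

By Steps 1 and 2, it suffices to approximate a copula $C_0\in\mathcal K(H)$ with the following properties: its density $r_0$ is bounded, $C_0$ has an $(N,\eps)$-trap $(A,F)$, and $C_0^\top$ has an $(N,\eps)$-trap $(A',F')$. Let $Q_0$ be its transition operator. Let $\tau\to0$ through reciprocals of integers. Call a quantity \emph{small} if it is at most $\kappa\eps\tau+o(\tau)$, where $\kappa$ depends only on $n$ and $\delta$. The term $o(\tau)$ may depend on $C_0$.

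Partition $[0,1]$ into intervals of length $\tau$, and pick distinct ones $E_1,\dots,E_K$ uniformly at random. Put $E=E_1\cup\dots\cup E_K$ and $D_k=F\cup F'\cup(E\setminus E_k)$. For a Markov operator $\Lambda$ that preserves $\lambda$, the mean of $\langle1_{E_k},\Lambda1_{F\cup F'}\rangle$ is at most $2\eps\tau$. For $l\ne k$, the mean of $\langle1_{E_k},\Lambda1_{E_l}\rangle$ is at most $\tau^2/(1-\tau)$. So we can fix the intervals so that
\begin{equation}\label{choice}
\sum_{k=1}^K\sum_{j=0}^N\big\langle1_{E_k},(Q_0^j+Q_0^{*j})1_{D_k}\big\rangle\quad\text{is small.}
\end{equation}
Set $E_0=A'$ and $E_{K+1}=A$, and define
\[
g^{(k)}=\theta\tau\,\chi_{E_k}\otimes\chi_{E_{k+1}}\quad(0\le k\le K),\qquad g=\sum_{k=0}^Kg^{(k)} .
\]
For $\tau\le\min(\lambda(A),\lambda(A'))$, both marginals of $g$ are at most $2\theta=\delta$. Let $C$ be the copula given by (\ref{insert}). By (\ref{cost}), its distance from $C_0$ is $O(\tau)$, so it keeps both traps for small $\tau$. From now on, the chain is the one generated by $C$.

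Write $P_C=R+\sum_kg^{(k)}\,dx\,dy$. The measure $R$ is at most $P_{C_0}$ plus the last term of (\ref{insert}). By (\ref{cost}), that term has marginal densities that are uniformly $O(\tau)$. Since $R1\le1$, induction gives
\begin{equation}\label{residual}
R^j1_B\le Q_0^j1_B+O(\tau)\qquad(0\le j\le N),
\end{equation}
uniformly in $B$. The same holds for $R^\top$ and $Q_0^*$.

Label each transition by the summand of $P_C$ that makes it. Precisely, given the path, the labels are independent, with probabilities given by the Radon--Nikodym derivatives of the summands with respect to $P_C$. A \emph{crossing} is a sequence of transitions labeled $g^{(0)},g^{(1)},\dots,g^{(K)}$ in this order, not necessarily consecutive. Let $\pi(M)$ be the probability of a crossing between times 0 and $M$. Then
\[
\pi(K+1)=\theta^{K+1}\tau,\qquad\pi(M)\le M\tau .
\]
By the choice of $i_0$, we cannot have $\pi(M_{i+1})>2\pi(M_i)$ for all $i<i_0$. So there is $M$ with
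\begin{equation}\label{doubling}
M+4n\le N,\qquad\pi(M)\ge\theta^{K+1}\tau,\qquad\pi(M+4n)\le2\pi(M).
\end{equation}

\smallskip\noindent\emph{Step 4: recognizing a crossing.}
Let $W=\{-2n,\dots,M+2n\}$. Call the labeled path on $W$ \emph{bad} if one of the following occurs.
\begin{itemize}
\item For some $1\le k\le K$ and $s,s'\in W$, in either order and possibly equal, we have $X_s\in E_k$ and $X_{s'}\in D_k$, and all transitions between these times are labeled $R$.
\item A transition labeled $g^{(K)}$ is followed within $W$ by a state outside $F$, or one labeled $g^{(0)}$ is preceded within $W$ by a state outside $F'$.
\end{itemize}
The first event has small probability by (\ref{choice}) and (\ref{residual}). A given transition is labeled $g^{(K)}$ with probability $\theta\tau$, and it then ends at a uniform point of $A$. Likewise, one labeled $g^{(0)}$ starts at a uniform point of $A'$. By the trap property, the second event has probability at most $2N\theta\tau\eps$. So the probability $\Delta$ of a bad path is small. In view of (\ref{doubling}), we can choose $\eps$, depending only on $n$ and $\delta$, so that $\Delta\le\pi(M)/100$ for all sufficiently small $\tau$.

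Suppose that the path is not bad, and that $X_a\in F'$, $X_s\in E_k$ and $X_b\in F$, where $a\le s\le b$ lie in $W$ and $1\le k\le K$. We claim that there is a crossing in $W$. Since $F\subset D_k$, some transition between $s$ and $b$ is not labeled $R$. The first such transition starts outside $D_k$. But $D_k$ contains every $E_l$ with $l\ne k$, including $E_0$ and $E_{K+1}$. So the label is $g^{(k)}$, and the chain enters $E_{k+1}$. Repeating the argument, we find the labels $g^{(k)},\dots,g^{(K)}$ after time $s$. The same argument backward from $s$ to $a$ finds $g^{(k-1)},\dots,g^{(0)}$. This proves the claim.

For a sequence of signs $\xi=(\xi_0,\xi_1,\dots)$, let $S_\xi$ be the set of $s\in\{0,\dots,M\}$ with $\xi_{\lfloor s/n\rfloor}=\xi_{\lfloor s/n\rfloor+1}=+1$. Define $T_\xi$ in the same way with $-1$. The sets $S_\xi\cup\{-n,M+n\}$ and $T_\xi\cup\{-2n,M+2n\}$ are at distance at least $n$. The states at these times determine, respectively, the events
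\begin{align*}
U&=\{X_{-n}\in F',\ X_{M+n}\in F,\ X_s\in E\text{ for some }s\in S_\xi\},\\
U'&=\{X_{-2n}\in F',\ X_{M+2n}\in F,\ X_s\in E\text{ for some }s\in T_\xi\}.
\end{align*}
By the claim and (\ref{doubling}), both have probability at most $2\pi(M)+\Delta$, for every $\xi$.

Conversely, take a path that is not bad and has a crossing between times 0 and $M$. It satisfies the four conditions at the outer times. It also visits $E$ at $K$ distinct times in $\{0,\dots,M\}$, so at two times $s,s'$ with $s'-s\ge2n$. For independent fair signs, the event $\{s\in S_\xi,\ s'\in T_\xi\}$ involves four distinct signs and has probability $1/16$. By Fubini's theorem, some $\xi$ satisfies $P(U\cap U')\ge(\pi(M)-\Delta)/16$. Since $P(U)P(U')=O(\tau^2)$, we obtain
\[
\rho_n^*\ge\mathrm{Corr}(1_U,1_{U'})\ge\frac{(\pi(M)-\Delta)/16-O(\tau^2)}{2\pi(M)+\Delta}>\frac1{40}
\]
for small $\tau$. Hence $\mathcal O_n$ is dense.

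\smallskip\noindent\emph{Step 5: Baire's theorem.}
For $l\ge1$, consider the set of $r\in\mathcal K(H)$ whose zero set has measure less than $1/l$. It is open, because that measure is upper semicontinuous under $L^1$ convergence. It is dense, because any $r$ can be mixed with the positive density $\alpha_1\otimes\alpha_2/\int\alpha_1\,d\lambda$. The intersection of all these sets and all the $\mathcal O_n$ is a dense $G_\delta$. Its members have $r>0$ a.e., so they are $\beta$-mixing by Remark \ref{facts}(iii). They are not $\rho^*$-mixing, so $\rho_n^*=1$ for all $n$ by Remark \ref{facts}(i). \qed

\subsection{Theorem \ref{mixtures}}
For Statement 1, take the minorant $H=aP_G$. Suppose that $G$ is $\phi$-mixing, and choose $N$ for which its coefficient $\phi_N$ is at most $1/4$. Then $H^N1_B\ge a^N/2$ whenever $\lambda(B)\ge3/4$, so $H$ is a Doeblin minorant. Every mixture $aG+(1-a)D$ is ergodic and aperiodic by Remark \ref{facts}(iii). It is therefore $\rho^*$-mixing by Statement 1 of Theorem \ref{lower}. If $G^\top$ is $\phi$-mixing, reverse time.

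Next, let $G$ be ergodic and aperiodic, with neither $G$ nor $G^\top$ $\phi$-mixing. Statement 1 of Theorem \ref{lower}, applied to $C=G$, shows that neither $H$ nor $H^\top$ is a Doeblin minorant. Statement 2 of that theorem gives $r\in\mathcal K(H)$ with $\rho_n^*=1$ for all $n$, and we let $D$ have density $r/(1-a)$. Finally, if $G$ fails to be ergodic and aperiodic, the choice $D=G$ is not $\rho^*$-mixing. This proves Statement 1.

For Statement 2, identify a point $x\in[0,1]$ with its binary digits, coded as signs $e_1(x),e_2(x),\dots$. For $0<s<1$, let $G_s$ be the copula of the following transition. Independently, each digit is kept with probability $s$ and is otherwise replaced by a new fair sign. This copula is symmetric. Its digits are independent copies of a two-state chain with positive transition probabilities, which is $\rho^*$-mixing by \citet{Bradley1997}. A theorem of \citet{CF1963} states that
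\[
\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i)
\]
when the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$ are independent. So $G_s$ is $\rho^*$-mixing.

The chain of $aG_{1/2}+(1-a)G_{1/4}$ uses $G_{\omega_t}$ at step $t$, where the $\omega_t\in\{1/2,1/4\}$ are i.i.d.\ and nondegenerate. Let $j<l$. Given $\omega$, the products $e_i(X_j)e_i(X_l)$, $i\ge1$, are i.i.d.\ with mean $\omega_{j+1}\cdots\omega_l$. By the strong law of large numbers, $\sum_{j<t\le l}\log\omega_t$ is a.s.\ a function of $(X_j,X_l)$. Take $S=\{0,M\}$ and $T=\{n,M+n\}$ with $M\ge2n$. The two corresponding sums have correlation $(M-n)/M$. Letting $M\to\infty$ gives $\rho_n^*=1$.

For Statement 3, the density of the combination is in $L^p$ and is at least a positive multiple of each component density. So Theorem \ref{moments} applies with $m=1$. \qed

\section{Examples and remarks}

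\begin{example}
Every finite mixture of Gaussian copulas with parameters in $(-1,1)$ is $\rho^*$-mixing.
\end{example}

Let $\Phi$ be the standard normal distribution function, and put $\zeta_\pm=(\Phi^{-1}(x)\pm\Phi^{-1}(y))/\sqrt2$. Under Lebesgue measure, $\zeta_+$ and $\zeta_-$ are independent standard normal variables. The Gaussian copula with parameter $s$ has density
\[
c(x,y)=\frac1{\sqrt{1-s^2}}\exp\Big(\frac{s\,\zeta_+^2}{2(1+s)}-\frac{s\,\zeta_-^2}{2(1-s)}\Big).
\]
For $0<|s|<1$, it follows that $c\in L^p$ when $p<1+1/|s|$, and $1/c\in L^q$ when $q<1/|s|-1$. So Statement 3 of Theorem \ref{mixtures} applies. It still applies if we add components with bounded densities.

If all components are Gaussian with nonzero parameters, then each $C^n$ is a mixture of the same kind. The conditional law of $\Phi^{-1}(X_n)$ given $X_0=x$ escapes to infinity as $x\to1$. Hence $\phi_n=1$ and $\psi_n'=0$ for all $n$, in both directions of time. These chains are outside the scope of Longla's theorem at every lag.

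\begin{remark}
Let $G$ be a Gaussian copula with $0<|s|<1$, and let $a<1$ be as close to 1 as we like. By Statement 1 of Theorem \ref{mixtures}, there is an absolutely continuous $D$ such that $aG+(1-a)D$ has $\rho_n^*=1$ for all $n$. By Statement 3, the density of such a $D$ lies in no $L^p$ with $p>2$. The mixture is nevertheless $\rho$-mixing and $\beta$-mixing by \citet{Longla2015}.
\end{remark}

\begin{example}
Let $h\ge0$ be a bounded function such that $H=h\,dx\,dy$ is a minorant. The inequality $c\ge h$ forces every ergodic aperiodic copula to be $\rho^*$-mixing if and only if
\[
\essinf_x\int_0^1h(x,y)\,dy>0\qquad\text{or}\qquad\essinf_y\int_0^1h(x,y)\,dx>0 .
\]
\end{example}

Indeed, (\ref{doeblin}) with $B=[0,1]$ gives $H1\ge\eps/N$, because $H^j1\le H1$. Conversely, $H1_B\ge H1-\|h\|_\infty\lambda(B^c)$. So $H$ is a Doeblin minorant exactly when $\essinf H1>0$, and Theorem \ref{lower} gives the assertion. For instance, for every $\gamma>0$, the bound $c\ge\frac12|x-y|^\gamma$ implies $\rho^*$-mixing, whatever the singular part. The bound $c\ge\frac12(xy)^\gamma$ does not, however small $\gamma$ is.

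\begin{conclusion}
A minorant alone gives $\rho^*$-mixing only by way of $\phi$-mixing in one direction of time. To go further one needs other information on the copula, and a moment of the density of order above 2, together with any negative moment, is enough. Theorem \ref{moments} requires absolute continuity at some lag, while Theorem \ref{lower} does not. The two copulas in Statement 2 of Theorem \ref{mixtures} are singular, and we have not determined whether both can be taken absolutely continuous.
\end{conclusion}

\begin{thebibliography}{99}

\bibitem[Beare(2010)]{Beare2010}
Beare, B.K., 2010. Copulas and temporal dependence. Econometrica 78, 395--410.

\bibitem[Bradley(1997)]{Bradley1997}
Bradley, R.C., 1997. Every ``lower psi-mixing'' Markov chain is ``interlaced rho-mixing''. Stochastic Process. Appl. 72, 221--239.

\bibitem[Bradley(2001)]{Bradley2001}
Bradley, R.C., 2001. A stationary rho-mixing Markov chain which is not ``interlaced'' rho-mixing. J. Theoret. Probab. 14, 717--727.

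\bibitem[Bradley(2005)]{Bradley2005}
Bradley, R.C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. 2, 107--144.

\bibitem[Bradley(2015a)]{Bradley2015}
Bradley, R.C., 2015a. On mixing properties of reversible Markov chains. New Zealand J. Math. 45, 71--87.

\bibitem[Bradley(2015b)]{BradleyINAR}
Bradley, R.C., 2015b. On mixing properties of some INAR models. arXiv:1509.09303.

\bibitem[Conache et al.(2015)]{CKKP2015}
Conache, D., Kondratiev, Yu., Kozitsky, Yu., Pasurek, T., 2015. Gibbs fields: uniqueness and decay of correlations. Revisiting Dobrushin and Pechersky. arXiv:1501.00673.

\bibitem[Cs\'aki and Fischer(1963)]{CF1963}
Cs\'aki, P., Fischer, J., 1963. On the general notion of maximal correlation. Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 8, 27--51.

\bibitem[Dobrushin and Pechersky(1983)]{DP1983}
Dobrushin, R.L., Pechersky, E.A., 1983. A criterion of the uniqueness of Gibbsian fields in the non-compact case. Lecture Notes in Math. 1021, Springer, 97--110.

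\bibitem[Liu et al.(1994)]{LWK1994}
Liu, J.S., Wong, W.H., Kong, A., 1994. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika 81, 27--40.

\bibitem[Longla(2015)]{Longla2015}
Longla, M., 2015. On mixtures of copulas and mixing coefficients. J. Multivariate Anal. 139, 259--265. arXiv:1310.8241.

\bibitem[Longla et al.(2021)]{LMN2021}
Longla, M., Mous-Abou, H., Ngongo, I.S., 2021. On some mixing properties of copula-based Markov chains. arXiv:2111.14682.

\bibitem[Longla and Peligrad(2012)]{LP2012}
Longla, M., Peligrad, M., 2012. Some aspects of modeling dependence in copula-based Markov chains. J. Multivariate Anal. 111, 234--240.

\bibitem[Peyre(2010)]{Peyre2010}
Peyre, R., 2010. Tensorizing maximal correlations. arXiv:1004.1602.

\bibitem[Wu(2006)]{Wu2006}
Wu, L., 2006. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. Ann. Probab. 34, 1960--1989.

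\end{thebibliography}

\end{document}
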